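# Closest assignment constraints: a common strengthening, and convex hulls for single-crossing clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espejo, Marín and Rodríguez-Chía (2012) reduced the known closest assignment constraints to two incomparable families. We give one family, valid for arbitrary distances and separable in polynomial time, that is strictly stronger than both together. We then determine the convex hull of the solutions for any number of clients whose rankings of the sites are single-crossing on a tree. If the number of plants is free, the description is explicit in the original variables. If it is fixed to $p$, we give an exact extended formulation of polynomial size. For a tree network with $n$ nodes and ties broken by index, $O(n^2)$ and $O(pn^2)$ constraints suffice, respectively.

*Keywords:* Discrete location; Closest assignment; Valid inequalities; Convex hull

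## 1. Introduction

Let $I$ be a set of $m$ clients, $J$ a set of $n$ sites, and $d_{ij}\ge 0$ the distance from client $i$ to site $j$. No metric property is assumed, and ties are allowed unless we say otherwise. Variable $y_j$ indicates that a plant is opened at $j$, and $x_{ij}$ that it serves client $i$. The usual location constraints, with $1\le p\le n$, are

$$\sum_{j\in J}x_{ij}=1\quad\forall i\in I,\tag{1}$$

$$x_{ij}\ge0\quad\forall i\in I,\ j\in J,\tag{2}$$

$$x_{ij}\le y_j\le 1\quad\forall i\in I,\ j\in J,\tag{3}$$

$$\sum_{j\in J}y_j=p.\tag{4}$$

If allocation costs differ from distances, or side constraints are present, an optimum may send a client past an open plant. *Closest assignment constraints* (CAC) forbid this. By a *solution* we mean a binary point satisfying (1)–(3) in which every client is served by one of its closest open plants. Let $P$ be the convex hull of all solutions, and $P_p$ the convex hull of those that satisfy (4). One family of constraints *dominates* another if it implies it in the presence of (1)–(4).

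Espejo et al. (2012), working with $I=J$, proved that each family of CAC known to them is dominated by the family $\mathcal{CGLM}$ of Cánovas et al. (2007) or by their own family $\mathcal{EMR}$. Neither of these two dominates the other. We improve this classification in three steps.

* For arbitrary distances, a polynomially separable family $\mathcal S$ dominates both $\mathcal{CGLM}$ and $\mathcal{EMR}$. It implies every valid inequality for $P_p$ that involves one client, and every valid inequality for $P$ that involves two.
* If the clients are single-crossing on a tree (Definition 4.1), an explicit system describes $P$, however many clients there are (Theorem 4.4).
* Under the same hypothesis, $P_p$ has an extended formulation with $O(p^2mn+pn^3)$ variables and constraints (Theorem 6.2).

The last two are our main results. On these instances, they leave no valid CAC that could strengthen the relaxation.

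Section 2 reviews earlier work, and Section 3 introduces $\mathcal S$. Section 4 describes $P$. Separation and tree networks are treated in Section 5, and $P_p$ in Section 6. Section 7 summarizes the results and their limits.

## 2. The strongest constraints in the literature

Write $a\preceq_u b$ if $d_{ua}\le d_{ub}$, and $a\prec_u b$ if the inequality is strict. Put

$$W_{uj}=\{a:j\prec_u a\},\qquad \theta_{uj}=\{a:a\prec_u j\}.$$

For $Z\subseteq J$ let $x_u(Z)=\sum_{a\in Z}x_{ua}$, and similarly for other vectors and matrices. The two non-dominated families of Espejo et al. (2012) read

$$y_j+x_u(W_{uj})+x_v(W_{vj}\setminus W_{uj})\le1\qquad\mathcal{CGLM}$$

and, with $q=\min\{p,|\theta_{uj}|\}$,

$$y(\theta_{uj})+q\,x_u(J\setminus\theta_{uj})+\sum_{a\in\theta_{uj}}\max\{0,|\theta_{ua}|-|\theta_{uj}|+q\}\,x_{ua}\le q.\qquad\mathcal{EMR}$$

For a free number of plants, Vasil'ev et al. (2009) derived further inequalities from the underlying set packing structure, and Vasilyev and Klimentova (2010) used them as cutting planes. Vasilyev et al. (2013) identified facets of $P$.

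A second line of work concerns multilinear polytopes. Without ties, $x_u(W_{uj})=\prod_{a\preceq_u j}(1-y_a)$ in every solution, so each client contributes a nested family of monomials. Fischer et al. (2018) described the convex hull for one nested family under a matroid constraint. Chen et al. (2023) did so under two-sided cardinality bounds, which settles the case of one client without ties. They also gave valid inequalities for non-nested families.

Del Pia and Khajavirad (2024) obtained a polynomial-size extended formulation when the monomials form a $\beta$-acyclic hypergraph. Without ties and without (4), this covers two clients and tree networks. Single-crossing instances need not be $\beta$-acyclic, and clique inequalities do not suffice for them (Example 4.1).

Single-crossing rankings on trees come from voting theory; see Clearwater et al. (2015) and Constantinescu and Elkind (2021). These authors use the connectedness of each plant's set of clients to optimize costs that agree with the rankings. Our polyhedral results apply to every linear objective.

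## 3. A new set of constraints and its dominance relations

Fix an ordered pair of clients $(u,v)$, possibly equal. Write

$$a\to b\quad\text{if}\quad a\preceq_u b\ \text{ and }\ b\preceq_v a.$$

If a solution assigns $u$ to $a$ and $v$ to $b$, then $a\to b$. The relation is reflexive and transitive. Call $U\subseteq J$ a *staircase* for $(u,v)$ if $a\in U$ and $a\to b$ imply $b\in U$. The sets $W_{uj}$ and $J\setminus W_{vj}$ are staircases, as are unions and intersections of staircases. Define

$$\sigma_j(U)=x_u(W_{uj}\cap U)+x_v(W_{vj}\setminus U).$$

Family $\mathcal S$ consists of the following constraints, for all pairs $(u,v)$, sites $j$ and staircases $U,U_j$:

$$x_u(U)\le x_v(U),\qquad\mathcal S_0$$

$$y_j+\sigma_j(U)\le1,\qquad\mathcal S_1$$

$$y(K\cup D)+\sum_{j\in K}\sigma_j(U_j)\le p.\qquad\mathcal S_2$$

In $\mathcal S_2$, the sets $K,D\subseteq J$ are disjoint, $|K|=p$, and $a\preceq_u j$ and $a\preceq_v j$ for all $a\in D$, $j\in K$.

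Given (1), constraints $\mathcal S_0$ and $\mathcal S_1$ are clique inequalities of the set packing structure mentioned above, and we claim no novelty for their validity. Constraints $\mathcal S_2$ link them to (4): the slacks of $p$ constraints $\mathcal S_1$ must add up to at least $y(D)$.

**Proposition 3.1.** *Constraints $\mathcal S_0$ and $\mathcal S_1$ are valid for $P$, and $\mathcal S_2$ is valid for $P_p$.*

**Proof.** Let a solution assign $u$ to $a$ and $v$ to $b$. We cannot have both $a\in U$ and $b\notin U$. This gives $\mathcal S_0$ and $\sigma_j(U)\le1$. If $\sigma_j(U)=1$, one of the two clients travels farther than $j$, so $y_j=0$. This gives $\mathcal S_1$.

If $\sigma_j(U_j)=0$ for every $j\in K$, then $\mathcal S_2$ follows from (4). Otherwise one of the two clients travels farther than every site of $D$. Then $y(D)=0$, and $\mathcal S_2$ follows by adding $p$ constraints $\mathcal S_1$. □

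**Proposition 3.2.** *Family $\mathcal S$ dominates $\mathcal{CGLM}$ and $\mathcal{EMR}$.*

**Proof.** Constraint $\mathcal{CGLM}$ is $\mathcal S_1$ with $U=W_{uj}$.

Now take $v=u$, so that $\sigma_j(U)=x_u(W_{uj})$. Given $Z\subseteq J$, let $K$ consist of $\min\{p,|Z|\}$ sites of $Z$ farthest from $u$. Add $\mathcal S_1$ over $K$ if $|Z|\le p$, and otherwise use $\mathcal S_2$ with $D=Z\setminus K$. In both cases

$$y(Z)\le\sum_{k\in K}\bigl(1-x_u(W_{uk})\bigr)=\sum_{a\in J}\min\{p,|Z\setminus\theta_{ua}|\}\,x_{ua}.\tag{5}$$

For $Z=\theta_{uj}$, the coefficient of $x_{ua}$ is $\min\{q,|\theta_{uj}|-|\theta_{ua}|\}$ if $a\in\theta_{uj}$, and $0$ otherwise. By (1), this is $\mathcal{EMR}$. □

Without ties, the convex hull in the next statement is known from Chen et al. (2023). We include a short proof that allows ties.

**Proposition 3.3.** *Constraints (1)–(4) and $\mathcal S$ imply every inequality in $(x_u,y)$ that is valid for $P_p$.*

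**Proof.** Omit the index $u$ and put $F_a=J\setminus\theta_a$. Consider a transportation network with supplies $(p-1)x_a$, demands $y_j-x_j$, and an arc of capacity $x_a$ from $a$ to each $j\in F_a\setminus\{a\}$. Supplies and demands both total $p-1$. By the max-flow min-cut theorem, the network is feasible if, for all $Z\subseteq J$,

$$y(Z)-x(Z)\le\sum_a\min\{p-1,|(Z\cap F_a)\setminus\{a\}|\}\,x_a.$$

With $Z'=\{a\notin Z:|Z\cap F_a|\ge p\}$, this condition reads

$$y(Z)+x(Z')\le\sum_a\min\{p,|Z\cap F_a|\}\,x_a.$$

If $F_a$ meets $Z'$, it already contains $p$ sites of $Z$. Hence the condition follows from (3) and from (5) applied to $Z\cup Z'$.

For $x_a>0$, the flow leaving $a$, divided by $x_a$, has entries in $[0,1]$ and sum $p-1$. It is therefore a convex combination of incidence vectors of $(p-1)$-subsets of $F_a\setminus\{a\}$. Adding $a$ to each subset and weighting by $x_a$ writes $(x_u,y)$ as a convex combination of projected solutions with $p$ plants. □

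The following examples show that the dominance is strict. We name solutions by their open sets.

**Example 3.1.** Let $p=2$, and let clients $u$ and $v$ rank six sites, closest first, as $1,2,3,4,5,6$ and $5,2,3,4,1,6$. Take $y_j=1/3$ for all $j$, and $x_{ua}=x_{va}=1/3$ for $a\in\{1,2,5\}$.

This point is the average of $\{1\},\{5\},\{2,3,4,6\}$, so it lies in $P$. Moreover, $(x_u,y)$ is the average of $\{1,3\},\{2,4\},\{5,6\}$, and $(x_v,y)$ is the average of $\{3,5\},\{2,4\},\{1,6\}$. Yet $\mathcal S_2$ with $K=\{3,4\}$, $D=\{2\}$ and $U_3=U_4=\{5\}$ has left-hand side $7/3>2$.

Thus $\mathcal S_2$ does not follow even from all inequalities valid for $P$ combined with all one-client inequalities valid for $P_p$.

**Example 3.2.** Let $I=J$ be five points of a line, at $0,1,10,11,13$, and let $p=2$. Take $y$ and rows $2,\dots,5$ of $x$ from the average of $\{1,4\},\{3,5\}$. Take row $1$ from the average of $\{1,3\},\{4,5\}$, which has the same $y$. All valid one-client inequalities hold, including $\mathcal{EMR}$.

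Rows $1,3,4,5$ and $y$ also agree with the average of $\{1,3,5\},\{4\}$. So $\mathcal{CGLM}$ needs checking only for clients $1$ and $2$. Its left-hand side equals $1$ for $j\le2$, and it involves only one client for $j\ge3$. Hence $\mathcal{CGLM}$ holds. The constraint $x_{14}\le x_{24}$ of $\mathcal S_0$ is violated.

## 4. The convex hull for a free number of plants

Let $T$ be a tree with node set $I$. Root it at any client $r$, and write each edge as a pair (parent, child).

**Definition 4.1.** The instance is *single-crossing on $T$* if, for all distinct sites $a,b$ and whenever $v$ is an interior node of the path between $u$ and $w$,

$$a\preceq_u b\ \text{ and }\ a\preceq_w b\quad\Longrightarrow\quad a\prec_v b.\tag{6}$$

Without ties, this is the notion used in voting theory. It includes the following cases.

* *Two clients with arbitrary distances and ties.* Condition (6) is vacuous.
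* *Distinct collinear clients, with sites anywhere in Euclidean space*, provided no two sites are tied for every client. Here $T$ is the path along the line, on which $d_{va}^2-d_{vb}^2$ is affine.
* *Tree networks.* By this we mean that $I=J=\{1,\dots,n\}$ is the node set of a tree $T$ with positive edge lengths, and ties are broken by index. Formally, $d_{va}$ is the path length plus $\varepsilon a$, for a small $\varepsilon>0$. The difference $d_{va}-d_{vb}$ is nonzero and monotone along every path.

Call a map $\varphi:I\to J$ *consistent* if $\varphi(u)\preceq_u\varphi(v)$ and $\varphi(v)\preceq_v\varphi(u)$ on every edge $(u,v)$. The assignment of any solution is consistent. Client $v$ *uses* $j$ if $\varphi(v)=j$, and *blocks* $j$ if $j\prec_v\varphi(v)$.

**Lemma 4.2.** *Assume (6), and let $\varphi$ be consistent.*

1. *If $v$ lies on the path from $u$ to $w$, ends included, then $\varphi(v)\preceq_w\varphi(u)$.*
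2. *No used site is blocked. The solutions with assignment $\varphi$ are obtained by opening all used sites and any set of further unblocked sites.*
3. *The clients that use a given site form a subtree, possibly empty. So do the clients that block it.*

**Proof.** For part 1, transitivity reduces the claim to adjacent $u$ and $v$. If $w=v$, it is consistency. If $w\ne v$ and $\varphi(u)\prec_w\varphi(v)$, then (6) gives $\varphi(u)\prec_v\varphi(v)$, contradicting consistency.

Taking $v=w$ in part 1 shows that no used site is blocked, and part 2 follows.

For part 3, let $v$ lie strictly between $u$ and $w$. If $u$ and $w$ use $j$ but $v$ does not, (6) shows that $v$ blocks the used site $j$, which is impossible. If $u$ and $w$ block $j$, then $j\prec_u\varphi(u)\preceq_u\varphi(v)$, and likewise for $w$. By (6), $v$ blocks $j$. □

The key step is that, for two clients, one joint distribution of their assignments is optimal for all sites at once. It maximizes both the probability that the two clients use a site and the probability that they both block it. For a pair $e=(u,v)$ put

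$$\kappa^e_j(U)=x_u(W_{uj}\setminus U)+x_v(W_{vj}\cap U).$$

The existence of some joint distribution under $\mathcal S_0$ is the finite case of a theorem of Strassen (1965). The exchange argument below follows Hoffman (1963).

**Lemma 4.3.** *Let $x_u,x_v$ satisfy (1), (2) and $\mathcal S_0$ for $e=(u,v)$. There is a matrix $\omega\ge0$, supported on the cells $a\to b$, with row sums $x_u$ and column sums $x_v$, such that for every $j$*

$$\omega_{jj}=\min\{x_{uj},x_{vj}\},\qquad \omega(W_{uj}\times W_{vj})=\min_{U\text{ staircase}}\kappa^e_j(U).$$

**Proof.** Put $\gamma_j=\min\{x_{uj},x_{vj}\}$, $\alpha=x_u-\gamma$ and $\beta=x_v-\gamma$. A *flow* is a nonnegative matrix supported on the cells $a\to b$, with row sums at most $\alpha$ and column sums at most $\beta$.

Order the rows by nonincreasing distance from $u$, and the columns by nonincreasing distance from $v$. Scan the cells lexicographically, giving each the largest value still allowed. Call the resulting flow $g$.

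Let $(R,C)$ be $(J,J)$ or $(W_{uj},W_{vj})$. These are initial segments of the two orders, so the restriction of $g$ to $R\times C$ is what the same procedure produces on that submatrix.

*The restriction is a maximum flow on $R\times C$.* Let $f$ be the lexicographically largest maximum flow there. Suppose it first differs from $g$ at $(a,b)$. Then $f_{ab}<g_{ab}$. If $f$ saturates row $a$, it has a later positive cell $(a,b')$. If it saturates column $b$, it has a later positive cell $(a',b)$.

Increase $f_{ab}$ slightly, and decrease by the same amount the cell chosen in each saturated line. If both lines are saturated, also increase $f_{a'b'}$. This cell is allowed because

$$a'\preceq_u a\preceq_u b',\qquad b'\preceq_v b\preceq_v a'.$$

The new flow has no smaller value and is lexicographically larger, a contradiction.

By the max-flow min-cut theorem, some rows $R_0\subseteq R$ and columns $C_0\subseteq C$ cover all allowed cells of $R\times C$ and satisfy $g(R\times C)=\alpha(R_0)+\beta(C_0)$. The staircase $U=\{b:a\to b\text{ for some }a\in R\setminus R_0\}$ has $R\setminus U\subseteq R_0$ and $C\cap U\subseteq C_0$. Therefore

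$$g(R\times C)\ge\alpha(R\setminus U)+\beta(C\cap U).\tag{7}$$

For $R=C=J$, the right-hand side is $\alpha(J)+x_v(U)-x_u(U)\ge\alpha(J)=\beta(J)$. So $g$ saturates every row and column, and $\omega=g+\operatorname{diag}(\gamma)$ has the required sums. Its diagonal is $\gamma$, since $\min\{\alpha_j,\beta_j\}=0$.

For $R=W_{uj}$ and $C=W_{vj}$, replace $U$ by

$$U'=\bigl(U\cup(R\setminus C)\bigr)\cap\bigl(R\cup(J\setminus C)\bigr).$$

This is a staircase, and (7) still holds for it. The sets $R\setminus U'$ and $C\cap U'$ partition $R\cap C$. Adding $\gamma(R\cap C)$ to (7) gives $\omega(R\times C)\ge\kappa^e_j(U')$.

Conversely, for any staircase $U$, an allowed cell $(a,b)$ has $a\notin U$ or $b\in U$. Hence $\omega(R\times C)\le\kappa^e_j(U)$. □

Family $\mathcal T$ consists of $\mathcal S_0$ for the edges of $T$, together with

$$y_j+\sum_{v\in I}x_v(W_{vj})-\sum_{e\in E(T)}\kappa_j^e(U_e)\le1,\qquad\mathcal T_1$$

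$$\sum_{v\in I}x_{vj}-\sum_{e\in E(T)}x_{e^*j}\le y_j.\qquad\mathcal T_2$$

These are imposed for every site $j$, every choice of a staircase $U_e$ for each edge $e$, and every choice of an end $e^*$ of each edge. They count nodes minus edges in a forest. Related tree-based counts occur in the running intersection inequalities of Del Pia and Khajavirad (2021); see also the preprint arXiv:2612.45063 on spanning-tree inequalities.

**Theorem 4.4.** *Constraints (1), (2) and $\mathcal T$ describe $P$ if and only if the instance is single-crossing on $T$.*

**Proof.** Assume (6). By Lemma 4.2, for any consistent map, the number of clients blocking $j$ minus the number of edges joining two of them is $1$ if $j$ is blocked and $0$ otherwise. The same identity holds for the clients using $j$.

*Validity.* In a solution, $\kappa_j^e(U_e)$ is nonnegative, and is at least $1$ if both ends of $e$ block $j$. Blocked sites are closed, so $\mathcal T_1$ holds. Likewise $x_{e^*j}=1$ if both ends use $j$. Used sites are open, so $\mathcal T_2$ holds.

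*Completeness.* Let $(x,y)$ satisfy the system, and take the matrix $\omega^e$ of Lemma 4.3 for each edge. We join these distributions in the standard way (see Wainwright and Jordan, 2008). Draw $\varphi(r)$ with distribution $x_r$. Going down an edge $e=(u,v)$ with $\varphi(u)=a$, put $\varphi(v)=b$ with probability $\omega^e_{ab}/x_{ua}$.

The random map $\varphi$ is consistent, $\varphi(v)$ has distribution $x_v$, and $(\varphi(u),\varphi(v))$ has distribution $\omega^e$. Taking expectations in the two counting identities gives

$$\Pr(j\text{ used})=\sum_vx_{vj}-\sum_{(u,v)\in E(T)}\min\{x_{uj},x_{vj}\}\le y_j,$$

$$\Pr(j\text{ blocked})=\sum_vx_v(W_{vj})-\sum_{e\in E(T)}\min_U\kappa^e_j(U)\le1-y_j,$$

where the inequalities are $\mathcal T_2$ and $\mathcal T_1$. Hence there is $\pi_j\in[0,1]$ with

$$y_j=\Pr(j\text{ used})+\pi_j\Pr(j\text{ neither used nor blocked}).$$

Open all used sites, and open each other unblocked site $j$ with probability $\pi_j$. By Lemma 4.2 the outcome is always a solution. Its mean is $(x,y)$, so $(x,y)\in P$.

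*Necessity.* Suppose (6) fails for $u,v,w,a,b$. Some solution with open set $\{a,b\}$ assigns $u$ and $w$ to $a$, and $v$ to $b$. Choose $e^*$ to be a client not using $a$ whenever possible. The left-hand side of $\mathcal T_2$ for $a$ then counts the components formed by the clients using $a$. There are at least two, so $\mathcal T_2$ is not valid. □

**Corollary 4.5.** *For arbitrary distances, (1)–(3), $\mathcal S_0$ and $\mathcal S_1$ imply every inequality in $(x_u,x_v,y)$ that is valid for $P$.*

**Proof.** The projection of $P$ onto these variables is the polytope of the instance with clients $u$ and $v$ only. For a tree with one edge, (6) is vacuous, $\mathcal T_1$ is $\mathcal S_1$, and $\mathcal T_2$ is contained in (3). □

**Example 4.1.** Let $u,v,w$ rank three sites as $(1,2,3)$, $(1,3,2)$ and $(3,2,1)$. The instance is single-crossing on the path $u,v,w$. The sets of two closest sites form a triangle, so its hypergraph is not $\beta$-acyclic. Take $y_j=1/2$ for all $j$, and

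$$x_{u1}=x_{u2}=x_{v1}=x_{v3}=x_{w2}=x_{w3}=1/2.$$

This point violates $x_{u2}+x_{w2}-x_{v2}\le y_2$, which belongs to $\mathcal T_2$.

It satisfies all two-client inequalities valid for $P$. Indeed, it agrees with the average of $\{1\},\{2,3\}$ for $(u,v)$, of $\{3\},\{1,2\}$ for $(v,w)$, and of $\{2\},\{1,3\}$ for $(u,w)$.

A violated clique inequality in the terms $x_{ij},y_j,1-y_j$ would therefore contain a positive variable of each client. No such clique exists: $x_{u1}$ and $x_{v1}$ conflict with neither $x_{w2}$ nor $x_{w3}$, and $x_{u2}$ does not conflict with $x_{v3}$.

## 5. Additional properties of the new constraints

Both families may have exponentially many members, but the proof of Lemma 4.3 yields separation algorithms.

**Proposition 5.1.** *At a point satisfying (1)–(3), family $\mathcal T$ can be separated exactly in $O(mn^2)$ arithmetic operations, and $\mathcal S$ in $O(m^2n^3)$.*

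**Proof.** For one pair $e=(u,v)$, computing $g$ takes $O(n^2)$ operations. A staircase satisfying (7) is found by one search of the residual network, also in $O(n^2)$. If $g(J\times J)<\alpha(J)$, the staircase for $R=C=J$ violates $\mathcal S_0$. Otherwise $\mathcal S_0$ holds, and two-dimensional partial sums of $\omega$ give $\min_U\kappa^e_j(U)$ for all $j$.

The best choices in $\mathcal T_1$ and $\mathcal T_2$ can be made edge by edge, and staircases need to be recovered for only one violated site. This proves the first claim.

Since $\sigma_j(U)=x_u(W_{uj})+x_v(W_{vj})-\kappa^e_j(U)$, we also know the least slack $\rho_j$ in $\mathcal S_1$ for each $j$. The strongest form of $\mathcal S_2$ is $y(D)\le\rho(K)$. Enumerate the at most $n^2$ possible values of $s=\min_{j\in K}d_{uj}$ and $t=\min_{j\in K}d_{vj}$, and put $Q=\{a:d_{ua}\le s,\ d_{va}\le t\}$. We may take $D=Q\setminus K$, so the violation is

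$$y(Q)-\rho(K)-y(K\cap Q).$$

Maximizing this over the $p$-subsets $K$ of $\{j:d_{uj}\ge s,\ d_{vj}\ge t\}$ is a selection problem, solvable in $O(n)$. Including the recovery of $p$ staircases, the work per pair is $O(n^3)$. □

On a tree network, a quadratic number of constraints suffices. For adjacent nodes $u,v$, taken in both orders, let $V_{uv}$ be the set of nodes on the side of $u$ when their edge is deleted. Consider the $2n(n-1)$ constraints

$$x_{va}\le x_{ua},\qquad x_u(J\setminus W_{va})\le x_v(J\setminus W_{va})\qquad\forall a\in V_{uv}.\qquad\mathcal N$$

The first type is the familiar rooted-subtree constraint (see Bárány et al., 1986).

**Proposition 5.2.** *For a tree network with ties broken by index, $P$ is described by (1), (2), $\mathcal N$ and $y_j=x_{jj}$ for all $j$.*

**Proof.** If the edge has length $\ell$, then $d_{va}-d_{ua}$ equals $\ell$ on $V_{uv}$ and $-\ell$ on $V_{vu}$. Hence $u$ and $v$ rank each side identically, and $a\to b$ with $a\ne b$ forces $a\in V_{uv}$ and $b\in V_{vu}$. Given (1), constraints $\mathcal N$ are therefore $\mathcal S_0$ for the staircases $J\setminus\{a\}$ and $J\setminus W_{va}$. Also $y_j=x_{jj}$ is valid, since $j$ is its own closest site.

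Conversely, take a point of the system and fix an edge. Lay out consecutive intervals of lengths $x_{ua}-x_{va}$, for $a\in V_{uv}$, starting at $0$ and in order of increasing distance. Do the same with the lengths $x_{vb}-x_{ub}$, for $b\in V_{vu}$. By (1), the total lengths agree. Let $\omega_{ab}$ be the length of the overlap of the intervals of $a$ and $b$. Put $\omega_{jj}=\min\{x_{uj},x_{vj}\}$, and set all other entries to zero. The row and column sums are $x_u$ and $x_v$.

Let $a\in V_{uv}$ and $b\in V_{vu}$. If $a\prec_v b$, the second constraint of $\mathcal N$ says that the interval of $a$ ends no later than that of $b$ begins. Symmetrically, there is no overlap if $b\prec_u a$. Thus $\omega$ is supported on the cells $a\to b$.

Join these matrices as in Theorem 4.4 and open exactly the used sites. The resulting random solution has mean $x$ in the assignment variables, and hence mean $x_{jj}=y_j$ in each location variable. □

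## 6. Adaptation to a fixed number of plants

Intersecting $P$ with (4) does not give $P_p$, even after adding $\mathcal S_2$.

**Example 6.1.** Let $I=J$ be four points of a line, at $0,1,3,4$, and let $p=2$. The average of $\{1,2,4\}$ and $\{3\}$ lies in $P$ and satisfies (4).

It also satisfies $\mathcal S_2$. Rows $1,2$ and $y$ agree with the average of $\{1,2\},\{3,4\}$, and rows $3,4$ and $y$ agree with the average of $\{1,3\},\{2,4\}$. For the remaining pairs of clients, $D$ must be empty.

The point is not in $P_2$. The value $x_{23}=1/2$ would force weight $1/2$ on $\{3,4\}$, hence weight $1/2$ on $\{1,2\}$. This contradicts $x_{32}=0$.

To obtain $P_p$ we count plants along the tree. The difficulty is that an open plant may serve nobody, and whether it may be opened depends on all clients. We show that this question can be settled at a single edge.

Let $T_c$ be the set consisting of $c$ and its descendants, and put

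$$L_c(a)=\{j\ne a:j\preceq_w a\text{ for some }w\in T_c\}.$$

For an edge $(v,c)$ and sites with $a\to b$ on that edge, define

$$N_c(a,b)=\{j\in L_c(a):\ a\preceq_v j,\ \ b\preceq_c j,\ \ j\notin L_{c'}(b)\text{ for every child }c'\text{ of }c\}.$$

At the root, $a$ takes a single dummy value, every $b$ is allowed, and the conditions involving $a$ are omitted. For a consistent map $\varphi$, abbreviate $N_c=N_c(\varphi(v),\varphi(c))$.

**Lemma 6.1.** *Assume (6), and let $\varphi$ be consistent. The sets $N_c$, $c\in I$, partition the unblocked sites, and no site of $N_c\setminus\{\varphi(c)\}$ is used.*

**Proof.** Let $j\in N_c$, where $c$ has parent $v$. Then

$$\varphi(v)\prec_w j\qquad\forall w\notin T_c\cup\{v\}.\tag{8}$$

Otherwise, (6) applied to $w$ and a client witnessing $j\in L_c(\varphi(v))$ would give $j\prec_v\varphi(v)$.

Now let $c$ be any node and $j\in N_c\setminus\{\varphi(c)\}$. By definition, neither $c$ nor its parent uses or blocks $j$. The proper descendants of $c$ strictly prefer $\varphi(c)$ to $j$, and (8) covers all remaining clients. By Lemma 4.2, $j$ is neither used nor blocked. The site $\varphi(c)$ is not blocked either.

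Next let $j$ be unblocked. Call a node $c$ *reached* if it is the root, or if $j\in L_c(\varphi(v))$ for its parent $v$. A deepest reached node $c$ has no reached child, so $j\in N_c$.

Finally, suppose $j\in N_c\cap N_{c'}$ for distinct nodes, named so that $c\notin T_{c'}$. Let $v'$ be the parent of $c'$. There are two cases.

* $c'\in T_c$. Choose $w\in T_{c'}$ with $j\preceq_w\varphi(v')$. Lemma 4.2 gives $\varphi(v')\preceq_w\varphi(c)$. Since $w$ is a proper descendant of $c$ and $j\in N_c$, we must have $j=\varphi(c)$. As $j\ne\varphi(v')$, it follows that $c\ne v'$. Now (8) for $c'$ gives $\varphi(v')\prec_c\varphi(c)$, contradicting Lemma 4.2.
* $c'\notin T_c$. Let $v$ be the parent of $c$, and choose $w\in T_c$ with $j\preceq_w\varphi(v)$. By (8) for $c'$, we have $\varphi(v')\prec_w j\preceq_w\varphi(v)$. This contradicts Lemma 4.2, because $v$ lies on the path from $v'$ to $w$. □

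A solution is thus a consistent map together with sets $Y_c\subseteq N_c$, subject only to the requirement that $\varphi(c)\in Y_c$ whenever $\varphi(c)\in N_c$. Its open set is the disjoint union of the $Y_c$. We say that the plants in $Y_c$ are *counted at* $c$.

We turn this decomposition into a linear system in the manner of Martin et al. (1990). Let $c_1,\dots,c_{k(v)}$ be the children of $v$. The following nonnegative variables represent the listed events. All counts, including $s+t$, lie in $\{0,\dots,p\}$.

* $\mu^c_{abst}$: the parent of $c$ uses $a$, client $c$ uses $b$, $s$ plants are counted at $c$, and $t$ are counted at its proper descendants. This variable exists only if $a\to b$ and $|\{b\}\cap N_c(a,b)|\le s\le|N_c(a,b)|$. At the root we also require $s+t=p$.
* $z^{vh}_{at}$, for $0\le h\le k(v)$: client $v$ uses $a$, and $t$ plants are counted in $T_{c_1}\cup\dots\cup T_{c_h}$.
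* $\lambda^{vh}_{ast}$, for $1\le h\le k(v)$: client $v$ uses $a$, $s$ plants are counted in $T_{c_1}\cup\dots\cup T_{c_{h-1}}$, and $t$ in $T_{c_h}$.
* $\eta^c_{absj}$, for $j\in N_c(a,b)$: the values $a,b,s$ are as for $\mu^c$, and $j\in Y_c$.

Write $\bar\mu^c_{abs}=\sum_t\mu^c_{abst}$. For all applicable indices, impose

$$\sum_{a,b,s,t}\mu^r_{abst}=1,\qquad z^{c,k(c)}_{bt}=\sum_{a,s}\mu^c_{abst},\tag{9}$$

$$z^{vh}_{aq}=\sum_{s+t=q}\lambda^{vh}_{ast},\qquad z^{v,h-1}_{as}=\sum_t\lambda^{vh}_{ast},\tag{10}$$

$$\sum_s\lambda^{vh}_{asq}=\sum_b\sum_{s+t=q}\mu^{c_h}_{abst},\tag{11}$$

$$z^{v0}_{a0}=x_{va},\qquad z^{v0}_{at}=0\quad(t>0),\tag{12}$$

$$\sum_j\eta^c_{absj}=s\,\bar\mu^c_{abs},\qquad \eta^c_{absj}\le\bar\mu^c_{abs}\ \text{ with equality if }j=b,\tag{13}$$

$$y_j=\sum_{c,a,b,s}\eta^c_{absj}.\tag{14}$$

**Theorem 6.2.** *If the instance is single-crossing on $T$, the projection of (9)–(14) onto $(x,y)$ is $P_p$. The system has $O(p^2mn+pn^3)$ variables and constraints. For a tree network with ties broken by index, it reduces to $O(pn^2)$.*

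**Proof.** *Exactness.* For a solution with $p$ plants, the indicators of the listed events satisfy the system. So the projection contains $P_p$.

Conversely, take a feasible point. We generate a random solution from the root downwards, so that the tuple $(a,b,s,t)$ at each node $c$ has distribution $\mu^c$. At the root this is possible by (9).

Suppose the tuple at $v$ has been drawn. By (9), the plant of $v$ and the count for its proper descendants have joint distribution $z^{v,k(v)}$. For $h=k(v),\dots,1$, given $\varphi(v)=a$ and the remaining count $q$, split $q=s+t$ with probability $\lambda^{vh}_{ast}/z^{vh}_{aq}$. Keep $s$ and pass $t$ to $c_h$. By (10), the pair $(a,s)$ has distribution $z^{v,h-1}$.

Given $(a,t)$, draw $(b,s',t')$ with $s'+t'=t$, with probability proportional to $\mu^{c_h}_{abs't'}$. By (11), the tuple at $c_h$ has distribution $\mu^{c_h}$, as required.

The resulting map $\varphi$ is consistent. By (12), $\varphi(v)$ has distribution $x_v$, and no count remains once all children have been processed. The counts at the individual nodes therefore add up to $p$.

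Given $(a,b,s)$ at $c$, the vector $(\eta^c_{absj}/\bar\mu^c_{abs})_j$ has entries in $[0,1]$ and sum $s$, by (13). It is thus the mean of a random $s$-subset $Y_c$ of $N_c$, and this subset contains $b$ whenever $b\in N_c$. By Lemma 6.1, opening the union of the $Y_c$ gives a solution with $p$ plants. By (14), its mean is $(x,y)$.

*Size.* We first show that, for distinct $a,b$, the relation $a\to b$ holds on at most two edges. If it holds on $(v,c)$, then (6) implies that every other client on the side of $v$ strictly prefers $a$, and every other client on the side of $c$ strictly prefers $b$. Any two such edges therefore meet, so three would form a star. For each edge of the star, the two other leaves would strictly prefer the same site, while its own leaf would weakly prefer the other site. This cannot hold for all three edges.

Hence there are $O(mn+n^2)$ allowed triples $(c,a,b)$, of which $O(n^2)$ have $a\ne b$. Furthermore, $j\in N_c(a,a)$ implies $j\ne a$ and $a\to j$ on the edge above $c$. It follows that $\sum_{c,a,b}|N_c(a,b)|=O(n^3)$. So there are $O(p^2(mn+n^2))$ variables $\mu,\lambda,z$ and $O(pn^3)$ variables $\eta$. The number of constraints obeys the same total bound. Since $p\le n$, the stated size follows.

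*Tree networks.* Here an unblocked site $j$ is used by client $j$, so every solution has $Y_c\subseteq\{\varphi(c)\}$. Variables that vanish for all solutions can be deleted without changing the projection. Delete all $\mu$ and $\eta$ with $s>1$, all $\eta$ with $j\ne b$, and all variables with a count exceeding the number of nodes to which it refers. There remain $O(pn^2)$ variables $\mu,z,\eta$ and constraints (9)–(14).

For $\lambda$ we use the type of estimate familiar from Tamir (1996). Given $(v,h)$, let $n_1=|T_{c_1}\cup\dots\cup T_{c_{h-1}}|$ and $n_2=|T_{c_h}|$. These two sets are consecutive blocks in preorder. Pair each of the last $\min\{p,n_1\}$ nodes of the first block with each of the first $\min\{p,n_2\}$ nodes of the second. Paired nodes are fewer than $2p$ positions apart, and no pair arises for two different $(v,h)$. Therefore

$$\sum_{v,h}\min\{p,n_1\}\min\{p,n_2\}\le2pn.$$

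Zero counts add $O(pn)$ further index combinations. Multiplying by the $n$ choices of $a$ gives $O(pn^2)$ variables $\lambda$. □

## 7. Conclusions

The two non-dominated families of Espejo et al. (2012) are both dominated by the polynomially separable family $\mathcal S$. For clients that are single-crossing on a tree, we have obtained the convex hull itself, with the number of plants either free or fixed. Table 1 collects the results.

**Table 1.** Summary of results.

| Instances | Free number of plants | Exactly $p$ plants |
|---|---|---|
| Arbitrary distances | $\mathcal S_0,\mathcal S_1$ imply all valid two-client inequalities | $\mathcal S$ also implies all valid one-client inequalities, and is strictly stronger than $\mathcal{CGLM}$ with $\mathcal{EMR}$ |
| Single-crossing on a tree | $\mathcal T$ gives $P$ in the original variables | Exact extended formulation of size $O(p^2mn+pn^3)$ |
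| Tree network, ties broken by index | $O(n^2)$ constraints give $P$ in the original variables | Exact extended formulation of size $O(pn^2)$ |

For arbitrary distances, we do not claim that $\mathcal S$ implies the known inequalities involving three or more clients. Example 6.1 shows that $\mathcal S$ does not describe $P_p$ even on a line, and we leave open a description of $P_p$ in the original variables. The computational performance of the new constraints has not been tested.

## References

Bárány, I., Edmonds, J., Wolsey, L.A., 1986. Packing and covering a tree by subtrees. Combinatorica 6, 221–233.

Cánovas, L., García, S., Labbé, M., Marín, A., 2007. A strengthened formulation for the simple plant location problem with order. Operations Research Letters 35, 141–150.

Chen, R., Dash, S., Günlük, O., 2023. Convexifying multilinear sets with cardinality constraints: Structural properties, nested case and extensions. Discrete Optimization 50. arXiv:2007.15725.

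Clearwater, A., Puppe, C., Slinko, A., 2015. Generalizing the single-crossing property on lines and trees to intermediate preferences on median graphs. Proceedings of IJCAI 2015. arXiv:1505.06982.

Constantinescu, A., Elkind, E., 2021. Proportional representation under single-crossing preferences revisited. Proceedings of AAAI 2021. arXiv:2010.08637.

Del Pia, A., Khajavirad, A., 2021. The running intersection relaxation of the multilinear polytope. Mathematics of Operations Research 46, 1008–1037.

Del Pia, A., Khajavirad, A., 2024. A polynomial-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs. Mathematical Programming 207. arXiv:2212.11239.

Espejo, I., Marín, A., Rodríguez-Chía, A.M., 2012. Closest assignment constraints in discrete location problems. European Journal of Operational Research 219, 49–58.

Fischer, A., Fischer, F., McCormick, S.T., 2018. Matroid optimisation problems with nested non-linear monomials in the objective function. Mathematical Programming 169, 417–446.

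Hoffman, A.J., 1963. On simple linear programming problems. Proceedings of Symposia in Pure Mathematics 7, 317–327.

Martin, R.K., Rardin, R.L., Campbell, B.A., 1990. Polyhedral characterization of discrete dynamic programming. Operations Research 38, 127–138.

Spanning-tree inequalities for the multilinear polytope. Preprint, arXiv:2612.45063.

Strassen, V., 1965. The existence of probability measures with given marginals. Annals of Mathematical Statistics 36, 423–439.

Tamir, A., 1996. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. Operations Research Letters 19, 59–64.

Vasil'ev, I.L., Klimentova, K.B., Kochetov, Yu.A., 2009. New lower bounds for the facility location problem with clients' preferences. Computational Mathematics and Mathematical Physics 49, 1010–1020.

Vasilyev, I.L., Klimentova, K.B., 2010. The branch and cut method for the facility location problem with client's preferences. Journal of Applied and Industrial Mathematics 4, 441–454.

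Vasilyev, I., Klimentova, X., Boccia, M., 2013. Polyhedral study of simple plant location problem with order. Operations Research Letters 41, 153–158.

Wainwright, M.J., Jordan, M.I., 2008. Graphical models, exponential families, and variational inference. Foundations and Trends in Machine Learning 1, 1–305.
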